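# Quadratic growth for strong solutions to elliptic control problems with the control in the principal part

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal control of a strongly monotone quasilinear elliptic system with Dirichlet conditions. The control acts on the principal part, takes its values in a polytope, and is subject to finitely many integral constraints. For a continuous reference control with $C^1$ state and costates, we characterize quadratic growth of the cost over all feasible controls whose state and flux are weakly close to the reference ones. The second-order conditions are in Pontryagin form, with the minimization of the Hamiltonian replaced by an inequality for inclusions of arbitrary shape and composition. The characterization uses a Legendre assumption, which is automatic when the control bounds are inactive, and a normality assumption, which is automatic without integral constraints. For a scalar equation with isotropic conductivity and gradient-free integrands, the inequality for inclusions reduces to an algebraic one. For anisotropic conductivities, an example shows that the known pointwise maximum principle, in strict form and with a coercive Hessian, does not imply local optimality in $L^2$.

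**Keywords** Optimal control; control in the coefficients; second-order conditions; quadratic growth; strong solutions; Pontryagin multipliers; decomposition principle.

## 1 Introduction

The subject of this paper is the optimal control of elliptic systems whose principal part depends on the control, such as $-\operatorname{div}(A(x,u)\nabla y)=f$. These problems arise in optimal design and in the identification of coefficients. Let $\bar u$ be a feasible control, with state $\bar y$ and flux $\bar\sigma$ (in the example, $\sigma=A(x,u)\nabla y$). We ask when there exist $\varepsilon,\alpha>0$ such that the cost $J_0$ satisfies

$$J_0(u)-J_0(\bar u)\ge\alpha\|u-\bar u\|_2^2 \tag{1.1}$$

for every feasible $u$ with $\|y-\bar y\|_2+\|\sigma-\bar\sigma\|_{H^{-1}}\le\varepsilon$. This is *quadratic growth for strong solutions*. The competing controls need not be close to $\bar u$ in any Lebesgue norm, and they may contain microstructure on any number of scales.

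For ordinary differential equations with state and mixed constraints, the corresponding property was characterized by Bonnans, Dupuis and Pfeiffer [2, 3], under Legendre, normality and structural assumptions. They require quadratic growth of the Hamiltonian for one multiplier and, in each nonzero critical direction, positivity of the Hessian of the Lagrangian for some multiplier satisfying Pontryagin's principle. Their proof extends the decomposition principle of Bonnans and Osmolovskii [4], which separates the small and the large perturbations of the control. Related results hold for semilinear elliptic and parabolic equations [1, 10]. In all these settings, a perturbation supported on a small set changes the arguments $y$ of the Hamiltonian by an amount that is negligible compared with its own $L^2$ norm.

This fails when the control acts on the principal part. An inclusion changes $\nabla y$ by an amount of order one in and around it. Inclusions therefore interact with each other, and with the small perturbations surrounding them, at the order of the right-hand side of (1.1).

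The resulting difficulty in the Weierstrass condition goes back to Lurie [15] and is closely tied to homogenization [17, 18]. Maximum principles have been derived from laminates and from inclusions of a given shape [9, 13, 18, 21]. Lou and Yong [14] obtained second-order necessary conditions for singular controls. To our knowledge, no second-order characterization of (1.1) was available for this class of problems.

We assume throughout that the system is strongly monotone, that the control set is a polytope, that $\bar u$ is continuous, and that the state and costates are $C^1$. The results are the following.

- Under a Legendre assumption and a normality assumption, (1.1) is equivalent to second-order conditions in Pontryagin form (Theorem 6.2). The Pontryagin multipliers, which need not be unique, are defined by cell problems in the whole space and in half-spaces. Quasilinear systems, linear elasticity and gradient-dependent costs are covered. The necessary conditions need neither of the two assumptions (Theorem 6.1).
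- For a scalar equation with isotropic conductivity and gradient-free integrands, the cell condition is equivalent to the algebraic inequality given by laminates. If the control is scalar, the Legendre assumption and the closeness of the fluxes can both be dropped (Theorem 7.2).
- For anisotropic conductivities, testing with inclusions of a single material is not enough, whatever their shape (Example 7.4).

The closest result of this kind is the sufficiency theorem of Grabovsky and Mengesha [11] for $C^1$ extremals in the vectorial calculus of variations; see also [7]. We borrow from them the plan of separating weak and strong variations and localizing the strong ones, at the boundary as well as in the interior. In their setting some continuity of the gradient is needed [12]. Their theorem does not cover our problem, in which gradient and flux are tied by a pointwise nonlinear relation that cut-off functions destroy. We cut the control instead of the state, and estimate the effect through the state equation. We do not treat discontinuous reference controls or pointwise state constraints.

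Section 2 describes the problem and its multipliers. Section 3 reduces the large perturbations to cell problems, and Section 4 proves the decomposition principle. Sufficiency is proved in Section 5 and necessity in Section 6. Section 7 deals with conductivity problems.

*Notations.* We write $\|\cdot\|_s$ for the norm of $L^s$, $|S|$ for the Lebesgue measure of $S$, $H^{-1}$ for the dual of $H^1_0$, and $T_U(u)$ for the tangent cone to $U$ at $u$. A capital letter denotes a function together with its gradient: $Y=(y,\nabla y)$, $Z=(z,\nabla z)$, $P=(p,\nabla p)$, $\Phi=(\varphi,\nabla\varphi)$. The symbol $D$ without subscript is the derivative with respect to $(Y,u)$. The constant $C$ may change from line to line and does not depend on the control.

## 2 Setting

### 2.1 The optimal control problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded $C^1$ domain. Let $U\subset\mathbb R^m$ be a compact convex polytope with more than one point, and let $\mathcal U$ be the set of measurable maps from $\Omega$ to $U$. Set $\mathbb Y=\mathbb R^n\times\mathbb R^{n\times d}$, and let $a=(a_0,a_1):\overline\Omega\times\mathbb Y\times\mathbb R^m\to\mathbb Y$.

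The *state* associated with $u\in\mathcal U$ is the solution $y\in H^1_0(\Omega;\mathbb R^n)$ of $-\operatorname{div}a_1+a_0=0$, that is,

$$\int_\Omega a(x,Y,u)\cdot\Phi\,dx=0\quad\text{for all }\varphi\in H^1_0(\Omega;\mathbb R^n). \tag{2.1}$$

The *flux* is $\sigma=a_1(x,Y,u)$. Set $J_i(u)=\int_\Omega\ell_i(x,Y,u)\,dx$ for $0\le i\le N$, and $J=(J_0,\dots,J_N)$. Given a partition $\{1,\dots,N\}=I_E\cup I_I$, the problem is

$$\min_{u\in\mathcal U}J_0(u)\quad\text{subject to}\quad J_i(u)=0\ \ (i\in I_E),\qquad J_i(u)\le0\ \ (i\in I_I). \tag{P}$$

**Assumption 1.** The mappings $a$ and $\ell_i$ are twice differentiable in $(Y,u)$, and they and these derivatives are continuous in $(x,Y,u)$. The derivatives $D_Ya$, $D^2_{YY}a$ and $D^2_{YY}\ell_i$ are bounded and uniformly continuous on $\overline\Omega\times\mathbb Y\times U$. On this set, with $Y=(y,\xi)$ and $Y'=(y',\xi')$,

$$(a(x,Y,u)-a(x,Y',u))\cdot(Y-Y')\ge\vartheta(\xi-\xi'),$$

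where $\vartheta$ is a quadratic form such that $\int\vartheta(\nabla\varphi)\ge\gamma\|\nabla\varphi\|_2^2$ on $C_c^\infty(\mathbb R^d;\mathbb R^n)$ for some $\gamma>0$.

By Korn's inequality, this covers linear elasticity. The operator in (2.1) is Lipschitz and strongly monotone, so the state exists and is unique. Monotonicity and dominated convergence show that $J$ is continuous on $\mathcal U$ for the $L^2$ norm.

We fix a feasible control $\bar u$, with state $\bar y$ and flux $\bar\sigma$, and set $I_0=\{0\}\cup\{i\in I_I:J_i(\bar u)=0\}$. A bar over a function of $(x,Y,u)$ means evaluation at $(x,\bar Y(x),\bar u(x))$. For $u\in\mathcal U$ we write

$$v=u-\bar u,\qquad\delta y=y-\bar y,\qquad\delta Y=Y-\bar Y,\qquad\delta\sigma=\sigma-\bar\sigma,\qquad\Delta J(u)=J(u)-J(\bar u).$$

### 2.2 Strong optimality and quadratic growth

The distance between states is measured by

$$\rho(u)=\|\delta y\|_2+\|\delta\sigma\|_{H^{-1}}.$$

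Thus $\rho(u)\to0$ means weak convergence in $L^2$ of the gradients and the fluxes. The pair $(y,\sigma)$ is the state variable of (2.1) written as a first-order system.

**Definition 2.1.** *Quadratic growth for strong solutions* holds at $\bar u$ if there exist $\varepsilon,\alpha>0$ such that (1.1) holds for all feasible $u$ with $\rho(u)\le\varepsilon$.

### 2.3 Multipliers

For $0\le i\le N$, the *Hamiltonian* $H_i$ and the *costate* $p_i\in H^1_0$ are defined by

$$H_i(x,Y,u)=\ell_i(x,Y,u)-P_i(x)\cdot a(x,Y,u),\qquad\int_\Omega D_Y\bar H_i\,\Phi\,dx=0\quad\text{for all }\varphi\in H_0^1.$$

The costate exists and is unique by the Lax–Milgram theorem. We set $H=(H_0,\dots,H_N)$.

**Assumption 2.** The control $\bar u$ is continuous on $\overline\Omega$, and $\bar y,p_0,\dots,p_N$ belong to $C^1(\overline\Omega)$.

For a linear system with smooth data on a smooth domain, this follows from Schauder theory when $\bar u$ is Hölder continuous. Assumptions 1 and 2 are in force in the rest of the paper.

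For $Z\in\mathbb Y$ and $u\in U$, define $F=(F_0,F_1)$ and the *excess* $E$ by

$$\begin{aligned}F(x,Z,u)&=a(x,\bar Y(x)+Z,u)-\bar a(x),\\ E(x,Z,u)&=H(x,\bar Y(x)+Z,u)-\bar H(x)-D_Y\bar H(x)Z.\end{aligned}$$

The state and costate equations give, for every control,

$$\int_\Omega F(x,\delta Y,u)\cdot\Phi\,dx=0\quad(\varphi\in H^1_0),\qquad\Delta J(u)=\int_\Omega E(x,\delta Y,u)\,dx. \tag{2.2}$$

We now introduce the cell problems. Let $\Pi_x=\mathbb R^d$ if $x\in\Omega$. If $x\in\partial\Omega$, let $\Pi_x$ be the open half-space through the origin with the same outer normal as $\Omega$ at $x$. Let $\mathcal G_x$ be the closure in $L^2$ of $\{\nabla\varphi:\varphi\in C_c^\infty(\Pi_x;\mathbb R^n)\}$.

**Definition 2.2.** A *pattern* at $x\in\overline\Omega$ is a measurable map $\mu:\Pi_x\to U$ equal to $\bar u(x)$ outside a bounded set. Its *corrector* is the unique $e\in\mathcal G_x$ such that $F_1(x,(0,e),\mu)$ is orthogonal to $\mathcal G_x$. We set

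$$\mathcal T(x,\mu)=\int_{\Pi_x}E\big(x,(0,e(\zeta)),\mu(\zeta)\big)\,d\zeta,\qquad\mathcal M(x,\mu)=\int_{\Pi_x}|\mu(\zeta)-\bar u(x)|^2\,d\zeta.$$

In these formulas $x$ is a fixed parameter. The corrector exists because the cell operator is Lipschitz and strongly monotone on $\mathcal G_x$. When $\mu$ takes a single value other than $\bar u(x)$, $\mathcal T$ is a topological derivative; compare [8, 20].

Let $\Lambda$ be the cone of row vectors $\lambda=(\lambda_0,\dots,\lambda_N)$ with $\lambda_i\ge0$ for $i\in I_0$ and $\lambda_i=0$ for $i\in I_I\setminus I_0$. For $\lambda\in\Lambda$ and feasible $u$,

$$\lambda\Delta J(u)\le\lambda_0\,\Delta J_0(u). \tag{2.3}$$

**Definition 2.3.** For $\alpha\ge0$, let $\Lambda_P^\alpha$ be the set of $\lambda\in\Lambda$ such that

$$\lambda\mathcal T(x,\mu)\ge\alpha\,\mathcal M(x,\mu)\quad\text{for all }x\in\overline\Omega\text{ and all patterns }\mu\text{ at }x. \tag{2.4}$$

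The elements of $\Lambda_P:=\Lambda_P^0$ are called *Pontryagin multipliers*.

### 2.4 Tools for the second-order analysis

For $v\in L^2(\Omega;\mathbb R^m)$, let $z[v]\in H^1_0$ solve the linearized equation $\int_\Omega D\bar a\,(Z[v],v)\cdot\Phi\,dx=0$ for all $\varphi\in H^1_0$. Define

$$J'v=\int_\Omega D_u\bar H\,v\,dx,\qquad J''(v)=\int_\Omega D^2\bar H\,(Z[v],v)^2\,dx.$$

The quadratic form $\lambda J''$ is the Hessian of the Lagrangian. The *critical cone* is

$$\mathcal C=\big\{v\in L^2:\ v(x)\in T_U(\bar u(x))\text{ a.e.},\ \ J_i'v\le0\ (i\in I_0),\ \ J'_iv=0\ (i\in I_E)\big\}.$$

## 3 Reduction to cell problems

### 3.1 First estimates

For $u\in U$, write $v=u-\bar u(x)$ and $G(x,Z,u)=E(x,Z,u)-D_u\bar H(x)v$. Taylor's formula in $Y$ gives

$$\begin{aligned}F&=[a(x,\bar Y,u)-\bar a]+\int_0^1D_Ya(x,\bar Y+tZ,u)Z\,dt,\\ E&=[H(x,\bar Y,u)-\bar H]+[D_YH(x,\bar Y,u)-D_Y\bar H]Z+\int_0^1(1-t)D^2_{YY}H(x,\bar Y+tZ,u)Z^2\,dt.\end{aligned}$$

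Hence there is a modulus of continuity $\varpi$ for which the following bounds hold:

$$|F(x,Z,u)|\le C(|Z|+|v|),\qquad|G(x,Z,u)|\le C(|Z|+|v|)^2; \tag{3.1}$$

$$\begin{aligned}|F(x,Z,u)-F(x,Z',u)|&\le C|Z-Z'|,\\ |E(x,Z,u)-E(x,Z',u)|&\le C(|Z|+|Z'|+|v|)\,|Z-Z'|;\end{aligned} \tag{3.2}$$

$$\begin{aligned}|F(x,Z,u)-F(x,Z,\bar u(x))|&\le C|v|+\varpi(|v|)|Z|,\\ |G(x,Z,u)-G(x,Z,\bar u(x))|&\le C|v|(|v|+|Z|)+\varpi(|v|)|Z|^2;\end{aligned} \tag{3.3}$$

$$\begin{aligned}|F(x,Z,u)-F(x',Z,u')|&\le\varpi(|x-x'|)(c+|Z|),\\ |E(x,Z,u)-E(x',Z,u')|&\le\varpi(|x-x'|)(c+|Z|^2).\end{aligned} \tag{3.4}$$

Here (3.4) holds with $c=1$ when $u=u'$, and with $c=0$ when $u=\bar u(x)$ and $u'=\bar u(x')$.

Strong monotonicity gives, for all $u\in\mathcal U$ and $z\in H^1_0$,

$$\|\delta Y-Z\|_2\le C\sup_{\|\Phi\|_2\le1}\Big|\int_\Omega F(x,Z,u)\cdot\Phi\,dx\Big|. \tag{3.5}$$

The same estimate holds for the cell problems. In particular, $\|\delta Y\|_2\le C\|v\|_2$, $\|e\|_2^2\le C\mathcal M(x,\mu)$, and

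$$\Delta J(u)=J'v+O(\|v\|_2^2). \tag{3.6}$$

Apply (2.4) to the pattern equal to $\bar u(x)+t(u-\bar u(x))$ on a ball, and let $t\downarrow0$. By (3.1), every $\lambda\in\Lambda_P$ satisfies

$$\lambda D_u\bar H(x)(u-\bar u(x))\ge0\quad\text{for all }x\in\overline\Omega,\ u\in U. \tag{3.7}$$

So Pontryagin multipliers are Lagrange multipliers.

We use one regularity result, Meyers' estimate for the linearized system. There is $q>2$, with conjugate exponent $q'$, such that if $z\in H^1_0$ and $g\in L^2$ satisfy $\int(D_Y\bar a\,Z+g)\cdot\Phi=0$ for all $\varphi\in H^1_0$, then

$$\|Z\|_q\le C\|g\|_q\quad\text{and}\quad\|Z\|_{q'}\le C\|g\|_{q'}. \tag{3.8}$$

See [16] for scalar equations. For systems it follows from Šneĭberg's theorem [19], by which invertibility is an open property along complex interpolation scales. Indeed, the operator is bounded from $W_0^{1,s}$ to $W^{-1,s}$ for $1<s<\infty$ and is invertible for $s=2$.

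**Lemma 3.1.** *Let $u\in\mathcal U$ and $S=\{v\ne0\}$. Then $\|\delta Y\|_{q'}\le C|S|^{1/q'-1/2}\|v\|_2$, and $\rho(u)=o(\|v\|_2)$ as $|S|\to0$.*

*Proof.* Apply (3.8) with $g=F(x,\delta Y,u)-D_Y\bar a\,\delta Y$. On $S$, we have $|g|\le C(|\delta Y|+|v|)$. Outside $S$, we have $|g|\le C\min(|\delta Y|,|\delta Y|^2)$, so $|g|^{q'}\le C|\delta Y|^2$. Since $\|v\|_2^2\le C|S|$, Hölder's inequality gives

$$\|g\|_{q'}^{q'}\le C|S|^{1-q'/2}\|v\|_2^{q'}+C\|v\|_2^2\le C|S|^{1-q'/2}\|v\|_2^{q'}.$$

This proves the first claim. As $|S|\to0$, the functions $\delta Y/\|v\|_2$ and $\delta\sigma/\|v\|_2$ are bounded in $L^2$ and tend to $0$ in $L^{q'}$. They therefore tend to $0$ weakly in $L^2$, and Rellich's theorem gives the second claim. $\square$

### 3.2 Cutting and freezing

For a measurable set $Q$, let $u^Q$ be the control equal to $u$ on $Q$ and to $\bar u$ elsewhere, and let $\delta Y^Q$ be the associated perturbation of the state. The next lemma is a quantitative form of the locality of H-convergence [17].

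**Lemma 3.2.** *Let $\chi:\mathbb R^d\to[0,1]$ be smooth and vanish outside $Q$. Then*

$$\|\delta Y^Q-\mathbf 1_Q\delta Y\|_2\le C\,\big\||\delta Y|+|v|\big\|_{L^2(Q\setminus\{\chi=1\})}+C\|\chi\|_{C^2(\overline\Omega)}\,\rho(u).$$

*Proof.* Take $z=\chi\,\delta y$, so that $Z=\chi\,\delta Y+(0,\delta y\otimes\nabla\chi)$. The difference $F(x,\chi\delta Y,u^Q)-\chi F(x,\delta Y,u)$ vanishes outside $Q\setminus\{\chi=1\}$ and is bounded by $C(|\delta Y|+|v|)$. Testing (2.2) with $\chi\varphi$ gives

$$\Big|\int\chi F(x,\delta Y,u)\cdot\Phi\Big|=\Big|\int\delta\sigma\cdot(\varphi\otimes\nabla\chi)\Big|\le C\|\chi\|_{C^2}\,\rho(u)\,\|\Phi\|_2.$$

By (3.2) and (3.5), $\|\delta Y^Q-Z\|_2$ satisfies the stated bound. So does $\|Z-\mathbf 1_Q\delta Y\|_2$. $\square$

For each $x\in\overline\Omega$, fix a $C^1$ diffeomorphism $\Psi_x$ of $\mathbb R^d$ with Jacobian one, such that $\Psi_x(x)=0$, $\nabla\Psi_x(x)=I$, and $\Psi_x$ maps $\Omega$ onto $\Pi_x$ near $x$. We take a translation at interior points and the flattening of a graph at boundary points. Functions on $\Omega$ or $\Pi_x$ are extended by zero.

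**Lemma 3.3.** *For all $x\in\overline\Omega$ and $\varepsilon>0$ there is $r>0$ with the following property. Let $S\subset\Omega\cap B(x,r)$ be measurable, and let $u\in\mathcal U$ equal $\bar u$ outside $S$. Let $\mu$ be the pattern equal to $u\circ\Psi_x^{-1}$ on $\Psi_x(S)$ and to $\bar u(x)$ elsewhere, with corrector $e$. Then*

$$\|\delta Y-(0,e\circ\Psi_x)\|_2^2+|\Delta J(u)-\mathcal T(x,\mu)|+\big|\|v\|_2^2-\mathcal M(x,\mu)\big|\le\varepsilon|S|.$$

*Proof.* Write $\Psi=\Psi_x$, and enlarge $\varpi$ so that it is also a modulus of continuity of $\nabla\Psi$. Fix a small $s>0$ and an integer $K$, and let $r<2^{-K}s$.

For each annulus $B(x,2^{1-l}s)\setminus B(x,2^{-l}s)$, $1\le l\le K$, fix a smooth cut-off function equal to $1$ on the inner ball and to $0$ outside the outer one. One of these annuli carries at most a fraction $1/K$ of $\|\delta Y\|_2^2$. Let $\chi$ be its cut-off function, and set

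$$\iota=(\varpi(s)+s+K^{-1/2})|S|^{1/2}+C_{s,K}\,\rho(u),$$

where $C_{s,K}\ge1$ bounds the $C^2$ norms of the $K$ cut-off functions.

Apply Lemma 3.2 with $1-\chi$ and with $Q$ the complement of the inner ball. Since $u^Q=\bar u$, we get $\|(1-\chi)\delta Y\|_2\le C\iota$.

The field $\tilde e=\nabla\big((\chi\,\delta y)\circ\Psi^{-1}\big)$ belongs to $\mathcal G_x$ and satisfies $\|(0,\tilde e\circ\Psi)-\chi\delta Y\|_2\le C\iota$. Using (3.2), then (3.4), and then (3.1) on the annulus, we obtain

$$\big\|F(x,(0,\tilde e),\mu)\circ\Psi-\chi F(\cdot,\delta Y,u)\big\|_2\le C\iota.$$

Let $\varphi\in C_c^\infty(\Pi_x;\mathbb R^n)$ with $\|\nabla\varphi\|_2\le1$, and set $\tilde\varphi=\varphi\circ\Psi-c$. Here $c=0$ if $x\in\partial\Omega$, and $c$ is the mean of $\varphi\circ\Psi$ on $B(x,s)$ otherwise. In both cases Poincaré's inequality gives $\|\tilde\varphi\|_{L^2(B(x,s))}\le Cs$. Testing (2.2) with $\chi\tilde\varphi$, we find

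$$\begin{aligned}\int_{\Pi_x}F_1(x,(0,\tilde e),\mu)\cdot\nabla\varphi&=\int\chi\,\delta\sigma\cdot\nabla\tilde\varphi+O(\iota)\\&=-\int\delta\sigma\cdot(\tilde\varphi\otimes\nabla\chi)-\int\chi F_0(\cdot,\delta Y,u)\cdot\tilde\varphi+O(\iota)=O(\iota).\end{aligned}$$

Hence $\|e-\tilde e\|_2\le C\iota$. Both $\delta Y$ and $(0,e\circ\Psi)$ are therefore within $C\iota$ of $\chi\delta Y$.

Now replace both by $\chi\delta Y$ in the integrals that give $\Delta J(u)$ and $\mathcal T(x,\mu)$. By (3.2), the error is at most $C|S|^{1/2}\iota$. By (3.4), the two resulting integrals differ by at most $C\varpi(s)|S|$. The last term in the statement is $o(|S|)$ as $r\to0$, because $\bar u$ is continuous.

It remains to make $\iota/|S|^{1/2}$ small. We first choose $s$ and $K$, and then $r$ by Lemma 3.1. $\square$

**Proposition 3.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\alpha\ge0$, $\lambda\in\Lambda_P^\alpha$ and $u\in\mathcal U$,*

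$$\lambda\Delta J(u)\ge\alpha\|v\|_2^2-(|\lambda|+\alpha)\big(\varepsilon\,|\{v\ne0\}|+C_\varepsilon\,\rho(u)\|v\|_2\big).$$

*Proof.* Let $S=\{v\neq0\}$. By compactness, there is $h>0$ such that the intersection of $\Omega$ with any cube of side $h$ lies in one of the balls given by Lemma 3.3 for $\varepsilon/2$. For any grid of such cubes $Q$, that lemma and (2.4) give

$$\sum_Q\lambda\Delta J(u^Q)\ge\alpha\|v\|_2^2-(|\lambda|+\alpha)\frac\varepsilon2|S|.$$

The number of cubes meeting $\Omega$ is bounded by some $K_h$.

Let $t\in(0,1)$. Equip the cubes with translates $\chi_Q$ of one cut-off function, supported in the cube and equal to $1$ on a fraction at least $1-t$ of it. Averaging over the translations of the grid, we find a position for which

$$\sum_Q\int_{Q\setminus\{\chi_Q=1\}}(|\delta Y|+|v|)^2\le Ct\|v\|_2^2.$$

Since $\Delta J(u)=\sum_Q\int_\Omega E(x,\mathbf 1_Q\delta Y,u^Q)\,dx$, Lemma 3.2 and (3.2) yield

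$$\Big|\Delta J(u)-\sum_Q\Delta J(u^Q)\Big|\le CK_h\big(t^{1/2}\|v\|_2+C_{h,t}\,\rho(u)\big)\|v\|_2.$$

As $\|v\|_2^2\le C|S|$, it suffices to take $t$ small. $\square$

## 4 A decomposition principle

The error in Proposition 3.4 involves the measure of $\{v\ne0\}$, so the proposition is useful for perturbations of large amplitude. Those of small amplitude are described by the Hessian. Since perturbations of comparable amplitudes interact, we do not fix the threshold between the two in advance, as is done in [3]. We place it in a range of amplitudes where the given perturbation has almost no mass.

### 4.1 Small perturbations and superposition

**Lemma 4.1.** *As $\|v\|_\infty\to0$, with $u=\bar u+v\in\mathcal U$,*

$$\|\delta Y-Z[v]\|_2=o(\|v\|_2),\qquad\Delta J(u)=J'v+\tfrac12J''(v)+o(\|v\|_2^2).$$

*Proof.* Let $t=\|v\|_\infty^{1/2}\le1$, $Z=Z[v]$ and $S=\{|Z|>t\}$. On $S$ we have $|v|\le|Z|$. By (3.8),

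$$\int_S|Z|^2\le t^{2-q}\|Z\|_q^q\le Ct^{q-2}\|v\|_2^2.$$

Outside $S$, Taylor's formula gives, uniformly,

$$F(x,Z,u)=D\bar a\,(Z,v)+o(|Z|+|v|),\qquad G(x,Z,u)=\tfrac12D^2\bar H(Z,v)^2+o(|Z|^2+|v|^2).$$

On $S$, the two remainders are $O(|Z|)$ and $O(|Z|^2)$ by (3.1). The first claim now follows from (3.5), and the second from (2.2) and (3.2). $\square$

**Lemma 4.2.** *For $0\le j\le K$, let $u^j=\bar u+v^j\in\mathcal U$, with state perturbation $Z^j$, and suppose that the sets $\{v^j\ne0\}$ are disjoint. Let $(S_j)_{0\le j\le K}$ be a measurable partition of $\Omega$ such that $v^j=0$ outside $S_j$ for $j\ge1$. Set $u=\bar u+\sum_jv^j$, $R=\|u-\bar u\|_2$, and*

$$\Theta=\sum_j\big\||Z^j|+|v^j|\big\|_{L^2(\Omega\setminus S_j)}+\varpi(\|v^0\|_\infty)R.$$

*Then $\big|\Delta J(u)-\sum_j\Delta J(u^j)\big|\le C_K R\,\Theta$.*

*Proof.* Let $Z=\sum_jZ^j$ and $w_j=\sum_{l\ne j}(|Z^l|+|v^l|)$. At a point of $S_j$, either $u=u^j$, or $u^j=\bar u$ and $u=u^0$. By (3.1)–(3.3), on $S_j$,

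$$\begin{aligned}\Big|F(x,Z,u)-\sum_lF(x,Z^l,u^l)\Big|&\le Cw_j+\varpi(\|v^0\|_\infty)|Z^j|,\\ \Big|G(x,Z,u)-\sum_lG(x,Z^l,u^l)\Big|&\le Cw_j(w_j+|Z^j|+|v^j|)+\varpi(\|v^0\|_\infty)|Z^j|^2.\end{aligned}$$

The first bound, with (2.2) and (3.5), gives $\|\delta Y-Z\|_2\le C_K\Theta$. We conclude by integrating the second bound and using (3.2), since the terms linear in $v$ add up exactly. $\square$

### 4.2 Result

**Theorem 4.3.** *Let $u^k=\bar u+v^k\in\mathcal U$, with $0<R_k:=\|v^k\|_2\to0$. There exist $\delta_k\to0$ such that, with*

$$B_k=\{|v^k|>\delta_k\},\qquad v^{B,k}=\mathbf 1_{B_k}v^k,\qquad v^{A,k}=v^k-v^{B,k},$$

*we have $|B_k|\to0$ and, for all $\alpha\ge0$ and $\lambda\in\Lambda_P^\alpha$,*

$$\lambda\Delta J(u^k)\ge\lambda J'v^{A,k}+\tfrac12\lambda J''(v^{A,k})+\alpha\|v^{B,k}\|_2^2+o(R_k^2). \tag{4.1}$$

*Proof.* ▷ *Choice of the threshold.* Let $t_l=2^{-3^l}$, so that $t_{l+1}=t_l^3$. Set $B_{k,l}=\{|v^k|>t_l\}$, $u^{k,l}=\bar u+\mathbf 1_{B_{k,l}}v^k$, and

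$$d_{k,l}=|B_{k,l}|+R_k^{-2}\inf_{\varepsilon>0}\big(\varepsilon|B_{k,l}|+C_\varepsilon\,\rho(u^{k,l})R_k\big).$$

For fixed $l$, we have $|B_{k,l}|\le R_k^2/t_l^2$, and $\rho(u^{k,l})=o(R_k)$ by Lemma 3.1. Thus $d_{k,l}\to0$ as $k\to\infty$.

Choose $L_k\to\infty$ so slowly that $\max_{l\le2L_k}d_{k,l}\to0$. Among the indices $L_k<l\le2L_k$, there is one for which the integral of $|v^k|^2$ over $\{t_{l+1}<|v^k|\le t_l\}$ is at most $R_k^2/L_k$. Let $\delta_k=t_l$ for this index.

From now on we omit $k$, and we write $u^A=\bar u+v^A$ and $u^B=\bar u+v^B$, with state perturbations $Z^A$ and $Z^B$. We have $|B|\to0$, and Proposition 3.4 gives

$$\lambda\Delta J(u^B)\ge\alpha\|v^B\|_2^2+o(R^2). \tag{4.2}$$

Moreover, $v^A=v'+v''$, where $v'=\mathbf 1_{\{|v|\le\delta^3\}}v$ and $\|v''\|_2=o(R)$.

▷ *Separation of the two fields.* Let $S_1=B\cup\{|Z^B|>\delta^2\}$ and $S_0=\Omega\setminus S_1$. Then $|B|\le R^2/\delta^2$ and $|S_1|\le CR^2/\delta^4$. By Lemma 3.1,

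$$\int_{S_0}|Z^B|^2\le\delta^{2(2-q')}\|Z^B\|_{q'}^{q'}\le C\delta^{2-q'}R^2=o(R^2).$$

By Hölder's inequality and (3.8),

$$\big\||Z[v']|+|v'|\big\|_{L^2(S_1)}\le C|S_1|^{1/2-1/q}\,\delta^{3(1-2/q)}R^{2/q}\le C\delta^{1-2/q}R=o(R).$$

Finally, Lemma 4.1 gives $\|Z^A-Z[v']\|_2=o(R)$. Lemma 4.2 therefore applies with $v^0=v^A$, $v^1=v^B$ and $\Theta=o(R)$. It yields

$$\Delta J(u)=\Delta J(u^A)+\Delta J(u^B)+o(R^2).$$

Combining this with Lemma 4.1 and (4.2) proves (4.1). $\square$

## 5 Quadratic growth for strong solutions

Recall from [5] that a continuous quadratic form $\mathcal Q$ on a Hilbert space is a *Legendre form* if it is sequentially weakly lower semicontinuous and if $v^k\rightharpoonup v$ and $\mathcal Q(v^k)\to\mathcal Q(v)$ imply $v^k\to v$.

We need this property only in the directions that the control constraint does not block at first order. For $\lambda\in\Lambda_P$ and $\tau>0$, consider the vertices $u$ of $U$ such that $\lambda D_u\bar H(x)(u-\bar u(x))\le\tau$. Let $V_\tau(x)$ be the span of their differences, and set

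$$\mathcal V_\tau[\lambda]=\{v\in L^2:v(x)\in V_\tau(x)\text{ a.e.}\}.$$

**Assumption 3.** For all $\alpha>0$ and $\lambda\in\Lambda_P^\alpha$, there is $\tau>0$ such that $\lambda J''$ is a Legendre form on $\mathcal V_\tau[\lambda]$.

**Lemma 5.1.** *Assumption 3 holds if $\bar u(x)$ is an interior point of $U$ for all $x\in\overline\Omega$.*

*Proof.* Let $\lambda\in\Lambda_P^\alpha$ with $\alpha>0$. By (3.7), $\lambda D_u\bar H=0$. Consider the linearized problem, with reference control $0$, controls $v\in L^2$, and

$$F^{\rm lin}=D\bar a\,(Z,v),\qquad E^{\rm lin}=\tfrac12\lambda D^2\bar H(Z,v)^2.$$

Let $w$ be bounded with bounded support in $\Pi_x$, and let $e$ be its corrector for $F^{\rm lin}$. By (3.5) and dominated convergence, the corrector of $\bar u(x)+tw$ is $te+o(t)$ in $L^2$. Dividing (2.4) by $t^2$ and letting $t\to0$ gives (2.4) for the linearized problem. By density it extends to all $w\in L^2$ with bounded support.

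The linearized problem satisfies (3.1), (3.2) and (3.5). It satisfies the two bounds (3.4) with $c$ replaced by $|v|$ and $|v|^2$, respectively. Its distance $\rho^{\rm lin}$ is a seminorm that tends to zero along weakly null sequences. In particular, $\rho^{\rm lin}(v)=o(\|v\|_2)$ as $|\{v\ne0\}|\to0$.

The proofs of Lemmas 3.2 and 3.3 and of Proposition 3.4 therefore apply, with $\|v\|_2^2$ in place of $|S|$. They give

$$\lambda J''(v)\ge\alpha\|v\|_2^2-C\rho^{\rm lin}(v)\|v\|_2.$$

If $v^k\rightharpoonup v$, it follows that $\lambda J''(v^k)\ge\lambda J''(v)+\alpha\|v^k-v\|_2^2+o(1)$. Hence $\lambda J''$ is a Legendre form. $\square$

**Theorem 5.2.** *Let Assumptions 1–3 hold, together with the following second-order sufficient conditions:*

1. *there exist $\alpha^*>0$ and $\lambda^*\in\Lambda_P^{\alpha^*}$;*
2. *for every $v\in\mathcal C\setminus\{0\}$, there is $\lambda\in\Lambda_P$ with $\lambda J''(v)>0$.*

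*Then quadratic growth for strong solutions holds at $\bar u$.*

*Proof.* We follow the contradiction scheme of [3]. Suppose that there are feasible controls $u^k=\bar u+v^k$ such that $\rho(u^k)\to0$ and $\Delta J_0(u^k)<R_k^2/k$, where $R_k=\|v^k\|_2$.

▷ *First step: $R_k\to0$.* The sequence $R_k$ is bounded. By (2.3) and Proposition 3.4, for every $\varepsilon>0$,

$$\alpha^*\limsup_kR_k^2\le(|\lambda^*|+\alpha^*)\,\varepsilon|\Omega|.$$

So $R_k\to0$, and Theorem 4.3 applies.

Along a subsequence, $w^k:=v^{A,k}/R_k$ converges weakly to some $w$. Since $|B_k|\to0$, we also have $v^k/R_k\rightharpoonup w$. The pointwise tangent condition defines a closed convex set, so it passes to this limit. Together with (3.6), this shows that $w\in\mathcal C$.

▷ *Second step: $w=0$.* Let $\alpha>0$ and $\lambda\in\Lambda_P^\alpha$. By (2.3) and (4.1),

$$R_k^{-2}\lambda J'v^{A,k}+\tfrac12\lambda J''(w^k)+\alpha R_k^{-2}\|v^{B,k}\|_2^2\le o(1). \tag{5.1}$$

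The first term is nonnegative by (3.7), and it is bounded by (5.1).

Let $\tau$ be given by Assumption 3. By (3.7), $\bar u(x)$ lies in the convex hull of the vertices used to define $V_\tau(x)$. If $u\in U$ is written as a convex combination of vertices, the total weight of the remaining vertices is at most $\tau^{-1}\lambda D_u\bar H(x)(u-\bar u(x))$. Hence

$$\operatorname{dist}(u-\bar u(x),V_\tau(x))\le C\tau^{-1}\lambda D_u\bar H(x)(u-\bar u(x)).$$

Since $|v^{A,k}|\le\delta_k$, we obtain

$$\operatorname{dist}(w^k,\mathcal V_\tau[\lambda])^2\le C\tau^{-1}\delta_kR_k^{-2}\lambda J'v^{A,k}\to0.$$

We may thus replace $w^k$ by its projection onto $\mathcal V_\tau[\lambda]$ when applying Assumption 3. With (5.1), this gives

$$\lambda J''(w)\le\liminf_k\lambda J''(w^k)\le0. \tag{5.2}$$

For any $\lambda\in\Lambda_P$ and $t>0$, we have $\lambda+t\lambda^*\in\Lambda_P^{t\alpha^*}$. Applying (5.2) and letting $t\to0$ gives $\lambda J''(w)\le0$. Condition 2 then implies $w=0$.

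▷ *Third step: contradiction.* For $\lambda=\lambda^*$, relations (5.1) and (5.2) show that $\lambda^*J''(w^k)\to0$ and $\|v^{B,k}\|_2=o(R_k)$. By the Legendre property, $w^k\to0$ strongly. This contradicts $\|w^k\|_2^2+R_k^{-2}\|v^{B,k}\|_2^2=1$. $\square$

## 6 Characterization of quadratic growth

We first prove necessary conditions in Pontryagin form. They need no qualification condition, and the case $\alpha=0$ covers every local minimum in $L^2$ that satisfies Assumption 2.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold. Suppose that (1.1) holds with some $\alpha\ge0$ for all feasible $u$ close to $\bar u$ in $L^2$. Then for every $v\in\mathcal C$ there is $\lambda\ne0$ such that*

$$\lambda\in\Lambda_P^{\alpha\lambda_0}\quad\text{and}\quad\tfrac12\lambda J''(v)\ge\alpha\lambda_0\|v\|_2^2. \tag{6.1}$$

*Proof.* ▷ *First step: reduction to radial directions.* Call $v$ *radial* if $\bar u+tv\in\mathcal U$ for some $t>0$. We show that radial directions are dense in $\mathcal C$; see [6] for arguments of this type.

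Let $v\in\mathcal C$. Since $U$ is a polytope, the sets $\Omega_k=\{\bar u+v/k\in U\}$ increase to $\Omega$, up to a null set. Consider the vectors $J'(gv)$, where $g$ is a bounded scalar function vanishing outside some $\Omega_k$. They form a subspace of $\mathbb R^{N+1}$, with a basis $(J'(g_lv))_l$. This subspace contains $J'v=\lim_kJ'(\mathbf 1_{\Omega_k}v)$.

There are therefore coefficients $c_{k,l}\to0$ such that

$$v_k=\Big(\mathbf 1_{\Omega_k}+\sum_lc_{k,l}g_l\Big)v$$

satisfies $J'v_k=J'v$. For large $k$, the factor in parentheses lies in $[0,2]$ and vanishes outside $\Omega_k$. So $v_k$ is radial and critical, and $v_k\to v$. Since (6.1) passes to the limit when $|\lambda|=1$, we may assume that $v$ is radial.

▷ *Second step: separation.* Let $\mathcal K$ be the convex cone generated by all pairs $(\mathcal T(x,\mu),\mathcal M(x,\mu))$. Consider the convex set

$$\Xi=\Big\{\tfrac12J''(v)+\theta-\alpha(\|v\|_2^2+s)(1,0,\dots,0):\ (\theta,s)\in\mathcal K\Big\}.$$

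Any nonzero $\lambda\in\Lambda$ that is nonnegative on $\Xi$ satisfies (6.1). Suppose that there is none. By the separation theorem, $\Xi$ then contains a point $c^*$ with $c_i^*<0$ on $I_0$ and $c^*_i=0$ on $I_E$. Moreover, the projection of $\Xi$ onto $\mathbb R^{I_E}$ has $0$ in its interior.

Choose points of $\Xi$ whose projections are the vertices of a simplex around $0$, and shrink them towards $c^*$. We obtain a simplex $\mathcal S\subset\mathbb R^{I_E}$ with $0$ in its interior, patterns $\mu_j$ at points $x_j$, and affine functions $t_j\ge0$ on $\mathcal S$, $1\le j\le K$, with the following property. The point $c(b)\in\Xi$ associated with

$$(\theta(b),s(b))=\sum_jt_j(b)\big(\mathcal T(x_j,\mu_j),\mathcal M(x_j,\mu_j)\big)$$

satisfies $c_i(b)=b_i$ on $I_E$ and $c_i(b)<0$ on $I_0$, for all $b\in\mathcal S$. If $I_E$ is empty, $\mathcal S$ is a single point.

▷ *Third step: construction of controls.* Choose unit vectors $\varrho_j$ such that $\Pi_{x_j}$ is invariant under translations along $\varrho_j$, with $\varrho_j=\varrho_l$ when $x_j=x_l$. For small $\varepsilon>0$, dilate $\mu_j$ by the factor $(\varepsilon^2t_j(b))^{1/d}$ and translate it by $j\varepsilon^{1/d}\varrho_j$. The corrector is dilated and translated in the same way, so $\mathcal T$ and $\mathcal M$ are multiplied by $\varepsilon^2t_j(b)$.

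Let $\Sigma_j$ be the preimage under $\Psi_{x_j}$ of the set where the new pattern differs from $\bar u(x_j)$. Then $|\Sigma_j|=O(\varepsilon^2)$. Let $u^j$ equal the new pattern composed with $\Psi_{x_j}$ on $\Sigma_j$, and $\bar u$ elsewhere. Set

$$S_j=\Omega\cap\Psi_{x_j}^{-1}\Big(B\big(j\varepsilon^{1/d}\varrho_j,\tfrac13\varepsilon^{1/d}\big)\Big),\qquad S_0=\Omega\setminus\bigcup_{j\ge1}S_j.$$

For small $\varepsilon$, the sets $S_j$ are disjoint and $\Sigma_j\subset S_j$. All estimates below are uniform in $b$.

By Lemma 3.3, $\Delta J(u^j)=\varepsilon^2t_j(b)\mathcal T(x_j,\mu_j)+o(\varepsilon^2)$. The same lemma shows that the state perturbation of $u^j$ has $L^2$ norm $o(\varepsilon)$ outside $S_j$, because the dilation factor is $o(\varepsilon^{1/d})$.

Let $v^0$ equal $\varepsilon v$ outside $\bigcup_j\Sigma_j$ and $0$ on this set. Since $v$ is bounded, $J'v^0=\varepsilon J'v+O(\varepsilon^3)$. By Lemma 4.1, the state perturbation of $\bar u+v^0$ is $\varepsilon Z[v]+o(\varepsilon)$ in $L^2$. Both it and $v^0$ have norm $o(\varepsilon)$ outside $S_0$.

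Lemma 4.2 thus applies with $\Theta=o(\varepsilon)$. The superposed control $u_{\varepsilon,b}$ satisfies

$$\begin{aligned}\Delta J(u_{\varepsilon,b})&=\varepsilon J'v+\varepsilon^2\big(\tfrac12J''(v)+\theta(b)\big)+o(\varepsilon^2),\\ \|u_{\varepsilon,b}-\bar u\|_2^2&=\varepsilon^2\big(\|v\|_2^2+s(b)\big)+o(\varepsilon^2).\end{aligned}$$

▷ *Fourth step: contradiction.* The control $u_{\varepsilon,b}$ depends continuously on $b$ in $L^2$. The mapping

$$b\mapsto b-\varepsilon^{-2}\big(J_i(u_{\varepsilon,b})\big)_{i\in I_E}$$

is therefore continuous, and it tends to $0$ uniformly on $\mathcal S$. For small $\varepsilon$ it has a fixed point by Brouwer's theorem.

The corresponding control satisfies the equality constraints. Since $J_i'v\le0$ and $\max_{\mathcal S}c_i<0$ for $i\in I_0$, it satisfies the active inequality constraints and violates (1.1). It tends to $\bar u$ in $L^2$, so it also satisfies the inactive constraints. This contradicts the hypothesis. $\square$

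**Assumption 4.** Every nonzero Pontryagin multiplier has $\lambda_0>0$.

This is automatic when there are no integral constraints. By (3.7), it also follows from Robinson's qualification condition.

**Theorem 6.2.** *Under Assumptions 1–4, the following statements are equivalent:*

(i) *quadratic growth for strong solutions holds at $\bar u$;*

(ii) *for some $\alpha>0$, (1.1) holds for all feasible $u$ close to $\bar u$ in $L^2$;*

(iii) *conditions 1 and 2 of Theorem 5.2 are satisfied.*

*Proof.* Since $\rho(u)\le C\|v\|_2$, (i) implies (ii). Assume (ii). Theorem 6.1 and Assumption 4 give condition 1 when applied to $v=0$, and condition 2 when applied to $v\ne0$. Finally, (iii) implies (i) by Theorem 5.2. $\square$

## 7 Conductivity problems

### 7.1 Isotropic media

In this subsection $n=1$, $a_1=\kappa(x,u)\nabla y$ with $\kappa>0$, and $a_0$ and the $\ell_i$ do not depend on $\nabla y$. For $\lambda\in\Lambda$, set $p=\sum_i\lambda_ip_i$ and

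$$h(x,u)=\lambda H(x,\bar Y(x),u),\qquad\omega=\tfrac12\big(|\nabla\bar y|\,|\nabla p|-\nabla\bar y\cdot\nabla p\big).$$

Write $\delta h$ and $\delta\kappa$ for the increments of $h$ and $\kappa$ from $\bar u(x)$ to $u$. Define

$$W[\lambda](x,u)=\delta h-\omega(x)\,\frac{(\delta\kappa)^2}{\kappa(x,u)}.$$

The inequality $W[\lambda]\ge0$ is the known necessary condition obtained from laminates [13, 18]. We show that it controls all patterns, including those at the boundary. The argument adds a div–curl term, as in the bounds of Murat and Tartar [17].

**Proposition 7.1.** *A vector $\lambda\in\Lambda$ belongs to $\Lambda_P^\alpha$ if and only if*

$$W[\lambda](x,u)\ge\alpha|u-\bar u(x)|^2\quad\text{for all }(x,u)\in\overline\Omega\times U. \tag{7.1}$$

*Proof.* Fix $x$, and let $\xi=\nabla\bar y(x)$ and $\eta=\nabla p(x)$. In the cell problem, $F_1=\kappa e+\delta\kappa\,\xi$ and $\lambda E=\delta h-\delta\kappa\,\eta\cdot e$. For $s>0$, completing the square gives

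$$-\delta\kappa\,\eta\cdot e+s(\kappa e+\delta\kappa\,\xi)\cdot e\ge-\frac{(\delta\kappa)^2}{\kappa}\,\frac{|\eta-s\xi|^2}{4s},\qquad\inf_{s>0}\frac{|\eta-s\xi|^2}{4s}=\omega(x). \tag{7.2}$$

Every corrector satisfies $\int F_1\cdot e=0$. Integrating (7.2) and then optimizing in $s$, we get

$$\lambda\mathcal T(x,\mu)\ge\int_{\Pi_x}W[\lambda](x,\mu(\zeta))\,d\zeta.$$

So (7.1) implies (2.4).

Conversely, let $x\in\Omega$, $u\in U$ and $|\nu|=1$. Let $\mu$ equal $u$ on the plate

$$\Sigma=\{\zeta:\ |\zeta\cdot\nu|<t,\ |\zeta-(\zeta\cdot\nu)\nu|<1\}.$$

The orthogonal projection $\Gamma$ onto $\mathcal G_x$ is the Fourier multiplier $k\otimes k/|k|^2$. By Plancherel's theorem, scaling and dominated convergence, for any vector $c$,

$$\Gamma(c\mathbf 1_\Sigma)=(c\cdot\nu)\nu\mathbf 1_\Sigma+o(|\Sigma|^{1/2})\quad\text{in }L^2,\text{ as }t\to0.$$

Consider the field $\tilde e=-(\delta\kappa/\kappa)(\xi\cdot\nu)\nu\mathbf 1_\Sigma$. It lies within $o(|\Sigma|^{1/2})$ of $\mathcal G_x$. Its flux is $\delta\kappa\,(\xi-(\xi\cdot\nu)\nu)\mathbf 1_\Sigma$, whose projection is $o(|\Sigma|^{1/2})$. Hence $e=\tilde e+o(|\Sigma|^{1/2})$, and

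$$\frac{\lambda\mathcal T(x,\mu)}{|\Sigma|}\to\delta h+\frac{(\delta\kappa)^2}{\kappa}(\xi\cdot\nu)(\eta\cdot\nu).$$

Since $d\ge2$, the minimum of $(\xi\cdot\nu)(\eta\cdot\nu)$ over $\nu$ is $-\omega(x)$. This gives (7.1) in $\Omega$, and on $\overline\Omega$ by continuity. $\square$

**Theorem 7.2.** *In the setting of this subsection, let $U$ be an interval and let Assumptions 1, 2 and 4 hold. The following statements are equivalent:*

(i) *there exist $\varepsilon,\alpha>0$ such that (1.1) holds for all feasible $u$ with $\|y-\bar y\|_2\le\varepsilon$;*

(ii) *some $\lambda\in\Lambda$ satisfies (7.1) with $\alpha>0$, and for every $v\in\mathcal C\setminus\{0\}$ there is $\lambda\in\Lambda$ with $W[\lambda]\ge0$ and $\lambda J''(v)>0$.*

*Proof.* Theorem 6.1 and Proposition 7.1 show that (i) implies (ii). For the converse, we check Assumption 3 and then remove the condition on the flux.

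Let $\lambda$ satisfy (7.1) with $\alpha>0$. Given $\varepsilon'>0$, there is a smooth positive function $s$ on $\overline\Omega$ such that

$$\frac{|\nabla p-s\nabla\bar y|^2}{4s}\le\omega+\varepsilon'.$$

It suffices to take a smooth uniform approximation of $(|\nabla p|+t)/(|\nabla\bar y|+t)$, with $t$ small.

Test the linearized equation with $s\,z[v]$ and apply (7.2), with $\bar\kappa_uv$ in place of $\delta\kappa$ and $\bar\kappa$ in place of $\kappa$. This gives

$$\tfrac12\lambda J''(v)\ge\int_\Omega\Big(\tfrac12\bar h_{uu}-(\omega+\varepsilon')\frac{\bar\kappa_u^2}{\bar\kappa}\Big)v^2\,dx-C\|z[v]\|_2\|v\|_2.$$

At the points where $\bar h_u=0$, (7.1) implies $\frac12\bar h_{uu}-\omega\bar\kappa_u^2/\bar\kappa\ge\alpha$. Elements of $\mathcal V_\tau[\lambda]$ vanish where $|\bar h_u|\operatorname{diam}U>\tau$. By compactness, for small $\tau$ and $\varepsilon'$, the integral is at least $\frac\alpha2\|v\|_2^2$ on $\mathcal V_\tau[\lambda]$.

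Since $v\mapsto z[v]$ is compact with values in $L^2$, Assumption 3 follows as in Lemma 5.1. Under (ii), Theorem 5.2 therefore gives quadratic growth for strong solutions.

In the same way, testing (2.2) with $s\,\delta y$ and applying (7.2) gives

$$\lambda\Delta J(u)\ge\tfrac\alpha2\|v\|_2^2-C\|\delta y\|_2\|v\|_2\quad\text{for all }u\in\mathcal U.$$

By (2.3), a feasible control either satisfies (1.1) with the constant $\alpha/(4\lambda_0)$, or satisfies $\rho(u)\le C\|v\|_2\le C\|\delta y\|_2$. This proves (i). $\square$

*Example 7.3 (identification of a coefficient).* Consider

$$\min\ \tfrac12\|y-y_d\|_2^2+\tfrac\beta2\|u-u_d\|_2^2,\qquad-\operatorname{div}(u\nabla y)=f,\qquad0<u_-\le u\le u_+,$$

with continuous data. Let $\bar u$ be a stationary point satisfying Assumption 2, with $u_-<\bar u<u_+$ on $\overline\Omega$. Then $W=(\beta/2-\omega/u)(u-\bar u)^2$. Quadratic growth for strong solutions holds if and only if $J_0''(v)>0$ for all $v\ne0$ and

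$$\beta\,u_->\max_{\overline\Omega}\big(|\nabla\bar y|\,|\nabla p|-\nabla\bar y\cdot\nabla p\big). \tag{7.3}$$

If the reverse strict inequality holds, $\bar u$ is not a local minimum in $L^2$. The inactive bound $u_-$ thus decides optimality, although it does not appear in the Hessian and the Hamiltonian always has quadratic growth.

To see that this failure occurs, take $\bar u=1$ and $\bar y,p\in C_c^\infty(\Omega)$ with $\omega\not\equiv0$. Set $f=-\Delta\bar y$, $y_d=\bar y+\Delta p$ and $u_d=1-\nabla\bar y\cdot\nabla p/\beta$. The Hessian is

$$J_0''(v)=\int_\Omega\big(\beta v^2+z[v]^2-2v\,\nabla p\cdot\nabla z[v]\big)\,dx,$$

which is coercive for large $\beta$. Fix such a $\beta$, and then take $u_-$ small.

### 7.2 Anisotropic media

For $a_1=A(x,u)\nabla y$ with $A$ symmetric, the pointwise principle of Lou and Yong [13] reads, in our sign convention,

$$\delta h+\frac{(\delta A\,\nabla\bar y\cdot\nu)(\delta A\,\nabla p\cdot\nu)}{A(x,u)\nu\cdot\nu}\ge0\quad\text{for all }u\in U,\ |\nu|=1. \tag{7.4}$$

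The last example shows that (7.4) cannot replace (2.4) in Theorem 5.2. Neither can the topological derivatives for inclusions of a single material.

*Example 7.4.* Let $d=2$, $N=0$, $U=[-1,1]$ and $\bar u=0$. Choose $\bar y,p\in C_c^\infty(\Omega)$ with $\nabla\bar y=(1,0)$ and $\nabla p=(0,1)$ on a ball centred at $x_0$. Let $\chi\ge0$ be smooth and supported in that ball, with $\chi(x_0)=1$. With $u^\pm=\max(\pm u,0)$ and $\beta>0$, set

$$A(x,u)=I+\chi(x)\operatorname{diag}\big((u^+)^3,(u^-)^3\big),\qquad a_0=\Delta\bar y,\qquad\ell_0=\beta u^2-y\,\Delta p.$$

The state and costate are $\bar y$ and $p$, and Assumptions 1–4 hold. The Hessian is $J_0''(v)=2\beta\|v\|_2^2$, and the left-hand side of (7.4) equals $\beta u^2$.

In the cell problem, $E=\beta\mu^2-\chi(x)(\mu^-)^3e_2$. If $\mu\ge0$, the second term vanishes. If $\mu\le0$, the corrector vanishes. Hence $\mathcal T=\beta\mathcal M$ for every pattern of constant sign, and in particular for every inclusion of a single material.

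Now take $x=x_0$. Let $\mu=t$ on the unit disc $\Sigma_1$ centred at $0$, and $\mu=-t$ on the unit disc $\Sigma_2$ centred at $(3,3)$. Then $e=-t^3\,\Gamma\big((1,0)\mathbf 1_{\Sigma_1}\big)+O(t^6)$ in $L^2$. The off-diagonal entry of $\Gamma$ has kernel $-\zeta_1\zeta_2/(\pi|\zeta|^4)$, which is negative on $\Sigma_2-\Sigma_1$. Therefore

$$\mathcal T(x_0,\mu)=2\pi\beta t^2-c\,t^6+O(t^9),$$

where $c>0$ and the remainder do not depend on $\beta$. Fixing a small $t$ and then a small $\beta$, we obtain $\mathcal T(x_0,\mu)<0$. By Theorem 6.1, $\bar u$ is not a local minimum in $L^2$.
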